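# The Limits of Evolutionarily Stable Spectrum Access over Markovian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Huang constructed an evolutionarily stable spectrum allocation for memoryless channels. We determine how much of this stability can survive channel memory. We consider many users who share, without collisions, $M$ independent two-state Markovian channels with a common transition matrix and bounded rate ratios. A mechanism may use any past information except the latest slot's sensing results on other channels. An *informed mutant* also has those results. Let $H\ge L$ be the two possible probabilities that a channel is idle in the next slot. We prove a sharp threshold at $H=2L$. If $L<H\le 2L$, the smallest achievable gain of an informed mutant is $\Theta(M^{-1/2})$, and a rule with one bit of memory and no messages attains this order. If $H>2L$ and $M$ is large, a single mutant strategy invades every mechanism, and we find the exact limit of the optimal invasion factor. In the limit of many slowly varying channels, we also find the exact tradeoff between resisting informed mutants and resisting mutants that use only their own sensing results.

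## I. Introduction

A spectrum sharing rule lasts only if a few users cannot profit by replacing it. Chen and Huang [1] studied this requirement through evolutionary game theory. When channel states are independent over time and collisions are negligible, their mechanisms load each channel in proportion to its mean throughput. This is the ideal free distribution of ecology [2]. All channels then pay the same, and knowledge of past channel states is worthless to a mutant.

Primary traffic, however, has memory. Section VI-E of [1] considers Markovian channels and reports that the mechanisms reach the same allocation. But reaching that allocation no longer means resisting invasion, because a mutant can now predict which channels will be idle. We ask how well *any* mechanism, including one that moves users in every slot, can resist such mutants.

One body of related work studies competition for channels with memoryless rewards. Lai *et al.* [3] analyzed competitive cognitive medium access, Xu *et al.* [4] gave learning algorithms for shareable arms that limit the gain from deviation, and Wang and Jia [5] studied mean-field bandit games.

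Another studies Markovian channels with a single decision maker. Zhao *et al.* [6] and Ahmad *et al.* [7] established the stay-or-switch structure of myopic sensing and conditions for its optimality. Barak *et al.* [8] considered learning that policy under unknown dynamics.

Chen and Huang [9] later described the partially observed dynamic game that combines competition and memory. They noted its difficulty and worked with long-run channel averages instead. We know of no earlier invasion bound for this game that covers all mechanisms.

Our results concern the many-user, collision-free model of Section II.

- *A universal invader*: if $H>2L$, an explicit informed mutant earns at least $A^*-O(1/M)$ times the equilibrium throughput of [1] against every mechanism. The constant $A^*>1$ has a closed form, and a mechanism with a delayed control channel attains it as $M\to\infty$.
- *A sharp threshold*: if $L<H\le2L$ and $M\ge3$, the optimal factor is $1+\Theta(M^{-1/2})$. A rule without messages attains this order.
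- *An exact tradeoff*: for many slow channels, holding mutants that use only their own sensing to a small gain forces a large gain for informed mutants. We determine the whole limiting frontier.

Sections II and III give the model and the stability measure. Sections IV and V treat access with and without information exchange. Section VI evaluates the formulas, Section VII concludes, and the Appendix contains the proofs.

## II. System Model

We use the Markovian model of [1] with $N$ users and $M$ channels. We work in its many-user regime, with an infinite backoff window.

- *Channel state*: $S_m(t)=1$ if channel $m$ is idle in slot $t\in\mathbb Z$, and $S_m(t)=0$ otherwise. The channels are independent stationary Markov chains. A busy channel becomes idle with probability $p\in(0,1)$, and an idle channel becomes busy with probability $q\in(0,1)$. The idle probability is $\theta=p/(p+q)$.
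- *Channel throughput*: the mean data rates satisfy $1\le B_m\le\bar B$. If a fraction $x_m$ of the users chooses an idle channel $m$, each receives $B_m/(Nx_m)$ in expectation. We write $\pi_m=B_m/\sum_jB_j$.
- *Channel sensing*: in each slot $t\ge0$, a user senses and contends for one channel.
- *History*: $\mathcal F_t$ contains everything that precedes the channel states of slot $t$. This includes all earlier states and the population state $\boldsymbol x(t)$. Given $\mathcal F_t$, the $S_m(t)$ are independent, with means $\omega_m(t)\in\{1-q,p\}$ determined by $S_m(t-1)$.

Let $H=\max\{1-q,p\}$ and $L=\min\{1-q,p\}$. To treat both signs of correlation together, set $G_m=S_m$ if $p+q\le1$, and $G_m=1-S_m$ otherwise. Then
$$\omega_m(t+1)=L+(H-L)G_m(t),$$
so $G_m(t)=1$ is good news about the next slot. Define
$$\gamma=\Pr\{G_m(t)=1\},\qquad \nu=\Pr\{G_m(t)=1\mid G_m(t-1)=0\}.$$
Thus $(\gamma,\nu)=(\theta,p)$ if $p+q\le1$, and $(\gamma,\nu)=(1-\theta,q)$ otherwise. In both cases $\theta=L+(H-L)\gamma$.

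**Definition 1.** A **mechanism** is a sequence of population states satisfying
$$x_m(t+1)=\sum_{j=1}^M x_j(t)\,K_t(j,S_j(t);m),\qquad t\ge0,\tag{1}$$
where each $K_t(j,s;\cdot)$ is an $\mathcal F_t$-measurable probability vector.

Here $K_t(j,s;m)$ is the share of the users on channel $j$ who choose $m$ after sensing $s$. It averages over their private memories, random choices and contention outcomes. This is the one-step delayed sharing pattern of decentralized control [10].

Both algorithms of [1] satisfy (1). So does every other algorithm using the same information, because the channel IDs broadcast in slot $t$ are chosen before $\boldsymbol S(t)$ is sensed.

Unless stated otherwise, constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $p,q,\bar B$, but not on $M$.

## III. Overview of Evolutionary Stability with Channel Memory

Evolutionary stability requires that a rare mutant earn no more than the incumbents [11]. The incumbents' average throughput is at most $\theta\sum_mB_m/N$, which is the throughput at the equilibrium $\boldsymbol x=\boldsymbol\pi$ of [1]. We measure payoffs in this unit.

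A mutant chooses its channel from an $\mathcal F_t$-measurable distribution $\boldsymbol y(t)$. Let $\bar{\mathbb E}$ denote expectation followed by averaging over $t=1,\dots,T$. The mutant's normalized payoff is
$$A_T(\boldsymbol y)=\bar{\mathbb E}\sum_m y_m(t)\frac{\pi_m\omega_m(t)}{\theta\,x_m(t)}.$$
Choosing an empty channel has infinite normalized payoff.

**Definition 2.** The **informed invasion factor** of a mechanism is
$$A_{\rm inf}=\sup_{\boldsymbol y}\limsup_{T\to\infty}A_T(\boldsymbol y)=\limsup_{T\to\infty}\bar{\mathbb E}\max_m\frac{\pi_m\omega_m(t)}{\theta\,x_m(t)}.$$
The **local invasion factor** $A_{\rm loc}$ is the same supremum over mutants that use only their own past choices, their own sensing results and private randomness.

An informed mutant needs no wideband receiver. It suffices for a small group covering the channels to exchange sensing results at the end of each slot.

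The maximum in Definition 2 is at least its $\boldsymbol x$-weighted average, so $A_{\rm inf}\ge1$. The allocation $\boldsymbol x=\boldsymbol\pi$ has $A_{\rm inf}=1$ when $H=L$, but $A_{\rm inf}\to H/\theta>1$ as $M\to\infty$ when $H>L$. Payoffs are equal in slot $t$ only at
$$z_m(t)=\frac{\pi_m\omega_m(t)}{\sum_j\pi_j\omega_j(t)}.\tag{2}$$
The question is how well a population obeying (1) can follow this moving target.

## IV. Spectrum Access with Information Exchange

### A. A Universal Invader

Only the users already on a channel can react to its latest state. The next lemma expresses this constraint.

**Lemma 1.** *Every mechanism satisfies*
$$\mathbb E[x_m(t+1)\mid\mathcal F_t,G_m(t)=1]-\mathbb E[x_m(t+1)\mid\mathcal F_t,G_m(t)=0]\le x_m(t).$$

*Proof.* The terms $j\ne m$ in (1) have the same conditional expectation in both cases. The term $j=m$ lies in $[0,x_m(t)]$. ∎

After bad news, the target load is proportional to $L$. The next observation calls for a response proportional to $H-L$. Lemma 1 therefore suggests the threshold $H-L\le L$. Beyond it, the relevant constant is
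$$A^*=1+\frac{1-\gamma}{\theta}\cdot\frac{1-\nu}{2-\nu}\cdot\max\{H-2L,0\}.\tag{3}$$

Let $J_m(t)=1$ if the run of zeros of $G_m$ ending at slot $t-1$ has odd length, and let $J_m(t)=0$ otherwise. Then $J_m(t+1)=(1-J_m(t))(1-G_m(t))$.

> **Algorithm 1: Universal invader.** In slot $t$:
> 1. Give channel $m$ the weight
> $$w_m(t)=\begin{cases}\nu,&J_m(t)=1,\\ 1/\nu,&J_m(t-1)=1,\ G_m(t-1)=1,\\ 0,&J_m(t-1)=1,\ G_m(t-1)=0,\\ 1,&\text{otherwise.}\end{cases}$$
> 2. Choose $m$ with probability proportional to $\pi_mw_m(t)\omega_m(t)$. If all weights vanish, choose arbitrarily.

The invader favors channels that have just recovered from an odd run of bad news. It knows neither the incumbents' mechanism nor their locations.

**Theorem 1.** *Let $H>2L$. Against every mechanism, Algorithm 1 satisfies*
$$\liminf_{T\to\infty}A_T(\boldsymbol y)\ge\frac{A^*}{1+\bar B/(\nu\theta M)}.$$

The proof is in Section VIII-A. It also covers a finite population, with the bound divided by $1+M/N$.

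### B. An Asymptotically Optimal Mechanism

The incumbents must place extra users on unpromising channels before those channels recover. It turns out to be enough to do so in every second slot. Set
$$s_m(t)=\begin{cases}L,&J_m(t)=1,\\H-L,&J_m(t)=0,\end{cases}\qquad \eta=M^{-1/3},\qquad c=\frac{1-\eta}{\theta A^*}.$$

> **Algorithm 2: Alternating access.** A fraction $\eta$ of the users always chooses according to $\boldsymbol\pi$. Let $\tilde{\boldsymbol x}(t)$ be the distribution of the others, with $\tilde{\boldsymbol x}(0)=\boldsymbol\pi$. After slot $t$, each of these other users on channel $m$ acts as follows.
> 1. If $G_m(t)=1$, it stays with probability $\min\{1,c\pi_ms_m(t)/\tilde x_m(t)\}$.
> 2. If it does not stay, it chooses channel $k$ with probability proportional to $\pi_k(H-s_k(t))$.

Both $\boldsymbol s(t)$ and $\tilde{\boldsymbol x}(t)$ are $\mathcal F_t$-measurable. A control channel that reports sensing results one slot late is therefore sufficient.

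**Theorem 2.** *Let $H>2L$. Algorithm 2 satisfies $A_{\rm inf}\le A^*+O(M^{-1/3})$.*

The proof is in Section VIII-B.

### C. A Finite Number of Channels

Below the threshold, a second obstacle remains. The allocation (1) is additive in the latest channel states, whereas the target (2) is not.

**Theorem 3.** *Let $H>L$. There is $c_0=c_0(p,q,\bar B)>0$ such that every mechanism on $M\ge3$ channels has*
$$A_{\rm inf}\ge1+c_0M^{-1/2}.$$

The proof is in Section VIII-C. With three or more channels, exact resistance to informed mutants is thus possible only when the channels are memoryless.

## V. Spectrum Access without Information Exchange

### A. Attaining the Threshold

Users now know the channel statistics and their own sensing results, and exchange no messages. The following rule adds a deadline to the stay-or-switch behavior of myopic sensing [6].

> **Algorithm 3: Bounded-stay access, with parameter $d\ge0$.** Each user starts at slot $0$ and repeats the following steps.
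> 1. Draw a channel from $\boldsymbol\pi$. Independently draw $D\in\{\lfloor d\rfloor,\lceil d\rceil\}$ with mean $d$.
> 2. Use that channel for one slot.
> 3. Remain there while the latest observation is $G=1$, for at most $D$ further slots.

For $d\le1$, a user needs only one bit besides its current channel: whether it has just made a draw.

**Theorem 4.** *With $d=\min\{1,H/L-1\}$, Algorithm 3 satisfies*
$$A_{\rm inf}\le1+\frac{1-\gamma}{2\theta}\max\{H-2L,0\}+O(M^{-1/2}).$$

The proof is in Section VIII-D. Theorems 1–4 give the following classification.

**Corollary 1.** *Fix $p,q,\bar B$. As $M\to\infty$, the infimum of $A_{\rm inf}$ over all mechanisms is*
$$\begin{cases}1,&H=L,\\ 1+\Theta(M^{-1/2}),&L<H\le2L,\\ A^*+o(1),\ \text{with }A^*>1,&H>2L.\end{cases}$$

Beyond the threshold, the limiting gain in Theorem 4 is $(2-\nu)/(2-2\nu)$ times the optimal gain $A^*-1$. For positively correlated channels this ratio is below $3/2$, and it tends to $1$ as $p\to0$.

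### B. The Tradeoff Between Local and Informed Mutants

A designer might ignore informed mutants and guard only against local ones. For slow channels this has a large cost. Fix $\theta$, and write $p=\theta\kappa$ and $q=(1-\theta)\kappa$ with $\kappa$ small.

**Theorem 5.** *There are $C,\kappa_0>0$, depending only on $\theta$, such that for $\kappa\le\kappa_0$ and $M\ge\bar B\kappa^{-3/2}$ every mechanism satisfies*
$$\frac1{A_{\rm loc}}+\frac{1-\theta}{2\theta}\cdot\frac1{A_{\rm inf}}\le1+C\sqrt\kappa.\tag{4}$$
*Conversely, fix $d\ge1$. As first $M\to\infty$ and then $\kappa\to0$, Algorithm 3 has*
$$A_{\rm loc}\to\frac{1+\theta d}{\theta(1+d)},\qquad A_{\rm inf}\to\frac{1+\theta d}{2\theta}.\tag{5}$$
*These limits make the left side of (4) equal to $1$.*

The proof is in Section VIII-E. Since $A_{\rm loc}\le A_{\rm inf}$, the points (5) cover the whole limiting frontier.

**Corollary 2.** *Under the conditions of (4), a mechanism with $A_{\rm loc}\le1+\delta$, where $\delta\ge0$, has*
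$$A_{\rm inf}\ge\frac{1-\theta}{2\theta(\delta+C\sqrt\kappa)}.$$

The static allocation of [1] always has $A_{\rm inf}\le1/\theta$. Making a population nearly stable against local mutants therefore exposes it to arbitrarily larger informed gains as $\delta,\kappa\to0$.

## VI. Numerical Results

The experiments in [1] use $p=q=\epsilon$ with $\epsilon\in\{0.1,0.3,0.5,0.7\}$. In this family, $H\le2L$ holds exactly when
$$1/3\le\epsilon\le2/3.$$
Each of the three tested values with channel memory lies outside this interval. The table evaluates our formulas for $A_{\rm inf}$ in the limit $M\to\infty$.

| $\epsilon$ | Allocation of [1] | Algorithm 3 (upper bound) | Optimum $A^*$ |
|---|---|---|---|
| $\to0$ | 2 | 1.5 | 1.5 |
| 0.1 | 1.8 | 1.35 | 1.332 |
| 0.3 | 1.4 | 1.05 | 1.041 |
| 0.4 | 1.2 | 1 | 1 |
| 0.5 | 1 | 1 | 1 |
| 0.7 | 1.4 | 1.05 | 1.023 |

At $\epsilon=0.1$, the one-bit rule reduces the mutant's gain from $80\%$ to at most $35\%$, and no mechanism reaches $33\%$. On the limiting frontier with $\theta=1/2$, holding local mutants to a $5\%$ gain forces $A_{\rm inf}\ge10.5$.

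## VII. Conclusion

In the many-user, collision-free model, the stability found in [1] can be recovered asymptotically against informed mutants exactly when the two channel forecasts differ by at most a factor of two. One bit of memory then suffices. Beyond this threshold, the best limiting invasion factor is (3).

Our mechanism attaining (3) uses delayed information exchange, and the exact optimum without messages remains open for $H>2L$. Finite backoff windows and dependence between channels are also left open.

## VIII. Appendix

Write $\ell_m=x_m/\pi_m$, so that channel $m$ has normalized payoff $\omega_m/(\theta\ell_m)$. Note that $1/(\bar BM)\le\pi_m\le\bar B/M$.

For independent $X_m\in[0,1]$ and $u>0$, Hoeffding's inequality [12] gives
$$\Pr\Big\{\sum_m\pi_m(X_m-\mathbb EX_m)>u\Big\}\le e^{-2u^2M/\bar B},\tag{6}$$
and the same bound for the lower tail. In particular, each fixed $L^j$ norm of this sum is $O(M^{-1/2})$.

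### A. Proof of Theorem 1

We first bound the payoff of a general weighted mutant.

**Lemma 2.** *Let $w_m(t)\in[0,\bar w]$ be a fixed function of $(S_m(t-1),S_m(t-2),\dots)$, the same for all $m$ and $t$. Suppose $\mu=\mathbb E[w_m\omega_m]>0$. Then the mutant $y_m\propto\pi_mw_m\omega_m$ satisfies*
$$A_T(\boldsymbol y)\ge\frac{\mu/\theta}{\big(1+\bar w\bar B/(\mu M)\big)\,\bar{\mathbb E}\sum_mw_mx_m}.$$

*Proof.* We may assume $A_T(\boldsymbol y)<\infty$. Put $Z=\sum_m\pi_mw_m\omega_m$ and $Y=\sum_mw_mx_m$. Cauchy–Schwarz over the channels gives
$$Z\le Y\sum_my_m\frac{\pi_m\omega_m}{x_m}.$$
Taking square roots and applying Cauchy–Schwarz to $\bar{\mathbb E}$ gives $(\bar{\mathbb E}\sqrt Z)^2\le\theta A_T(\boldsymbol y)\,\bar{\mathbb E}Y$.

The law of $Z$ does not depend on $t$. Its mean is $\mu$, and independence of the channels gives $\operatorname{Var}Z\le\bar w\mu\bar B/M$. Hölder's inequality gives $(\mathbb E\sqrt Z)^2\ge(\mathbb EZ)^3/\mathbb EZ^2$, and the claim follows. ∎

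Let $\chi$ be an $\mathcal F_t$-measurable indicator that vanishes unless $G_m(t-1)=0$. Where $\chi=1$, the conditional probability of $G_m(t)=1$ is $\nu$. Multiplying Lemma 1 by $(1-\nu)\chi$ and taking expectations yields
$$\mathbb E\Big[\chi\Big(\frac{G_m(t)}\nu-1\Big)x_m(t+1)\Big]\le(1-\nu)\,\mathbb E[\chi\,x_m(t)].\tag{7}$$

The weights in Algorithm 1 can be written as
$$w_m(t)=1-(1-\nu)J_m(t)+J_m(t-1)\Big(\frac{G_m(t-1)}\nu-1\Big).\tag{8}$$
Let $b_t=(1-\nu)\mathbb E\sum_mJ_m(t)x_m(t)\in[0,1]$. Applying (7) at time $t-1$ with $\chi=J_m(t-1)$ gives
$$\mathbb E\sum_mw_m(t)x_m(t)\le1-b_t+b_{t-1}.$$
The sum over $t$ telescopes, so $\bar{\mathbb E}\sum_mw_mx_m\le1+1/T$.

It remains to compute $\mu$. The run of zeros ending at a given slot has length $k\ge1$ with probability $(1-\gamma)\nu(1-\nu)^{k-1}$. Summing over odd $k$ gives
$$\rho:=\Pr\{J_m(t)=1\}=\frac{1-\gamma}{2-\nu}.$$
By (8),
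$$\mu=\theta-(1-\nu)\rho L+(1-\nu)\rho(H-L)=\theta A^*.$$
Lemma 2 with $\bar w=1/\nu$ and $\mu\ge\theta$ proves the theorem. ∎

For $N$ individual users, let $\boldsymbol x$ be their empirical distribution. Lemma 1 still holds, because the choices of users on other channels are conditionally independent of $S_m(t)$. An additional mutant earns $B_m\omega_m/(Nx_m+1)$, so $x_m$ is replaced by $x_m+1/N$ in Lemma 2. Since $\mathbb Ew_m=1-(1-\nu)\rho\le1$, this adds at most $M/N$ to $\bar{\mathbb E}Y$.

### B. Proof of Theorem 2

Define target loads by
$$\xi_m(t+1)=H-s_m(t)+s_m(t)G_m(t).$$
Thus $\xi_m(t)$ equals $H$ after good news, $L$ after an odd run of zeros, and $H-L$ after a positive even run. Since $H>2L$, we have $\xi_m(t)\ge\omega_m(t)$ and $\xi_m(t)\ge s_m(t)$. A positive even run has probability $\rho(1-\nu)$, so
$$\mathbb E\xi_m=\theta+\rho(1-\nu)(H-2L)=\theta A^*.$$

Call slot $t$ *regular* if $c\sum_m\pi_m\xi_m(t)\le1$. By (6), a slot is irregular with probability at most $e^{-2\theta^2\eta^2M/\bar B}$.

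Put $\tilde\ell_m=\tilde x_m/\pi_m$. If slot $t+1$ is regular, the share of users making a new choice is at least
$$1-c\sum_m\pi_ms_m(t)G_m(t)\ge c\sum_m\pi_m(H-s_m(t)).$$
Therefore
$$\tilde\ell_m(t+1)\ge c(H-s_m(t))+G_m(t)\min\{\tilde\ell_m(t),cs_m(t)\}.$$
The deficit $\delta_m=(c\xi_m-\tilde\ell_m)_+$ then satisfies
$$\delta_m(t+1)\le G_m(t)\Big(\delta_m(t)-c\big(\xi_m(t)-s_m(t)\big)\Big)_+.$$

During regular slots the deficit never increases, and it vanishes after any observation $G_m=0$. If $G_m(t-1)=1$, then $\xi_m(t)-s_m(t)=L$, so the deficit falls by at least $cL$ or reaches zero. Since $\delta_m\le cH$, all deficits vanish after $n_0=\lceil H/L\rceil+1$ consecutive regular slots.

The total load is $\ell_m=\eta+(1-\eta)\tilde\ell_m$. It is always at least $\eta$, and it is at least $(1-\eta)c\,\omega_m$ when the deficit vanishes. Hence
$$A_{\rm inf}\le\frac{A^*}{(1-\eta)^2}+\frac{n_0}{\theta\eta}e^{-2\theta^2\eta^2M/\bar B}=A^*+O(M^{-1/3}).\qquad∎$$

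### C. Proof of Theorem 3

In a given slot, let $W=\sum_m\pi_m\omega_m$ and $R=\max_m\pi_m\omega_m/x_m$. Then $R\ge W\ge L$ and $x_m\ge z_mW/R$, so
$$\|\boldsymbol x-\boldsymbol z\|_1=2\sum_m(z_m-x_m)_+\le2(1-W/R)\le2(R-W)/L.$$
Since $\mathbb EW=\theta$, it suffices to prove that $\mathbb E\|\boldsymbol x(t+1)-\boldsymbol z(t+1)\|_1=\Omega(M^{-1/2})$, uniformly over $t$ and over mechanisms.

Condition on $\mathcal F_t$. The variables $G_j=G_j(t)$ are independent, and each takes either value with probability at least $\sigma=\min\{p,q,1-p,1-q\}$. Regard $e_m=z_m(t+1)-x_m(t+1)$ as a function of $(G_m,G_{-m})$, and let $G'$ be an independent copy of $G$.

By (1), $x_m(t+1)$ is a sum of functions of single coordinates. Its mixed differences vanish, so
$$e_m(1,G_{-m})-e_m(0,G_{-m})-e_m(1,G'_{-m})+e_m(0,G'_{-m})=F(V)-F(V'),\tag{9}$$
where $V=\sum_{j\ne m}\pi_j(L+(H-L)G_j)$, the variable $V'$ is defined likewise from $G'$, and
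$$F(v)=\frac{\pi_mH}{\pi_mH+v}-\frac{\pi_mL}{\pi_mL+v}.$$
Each term on the left of (9) has mean absolute value at most $\mathbb E|e_m|/\sigma$.

For $M$ larger than some $M_0(p,q,\bar B)$, both $V$ and $V'$ lie in $[L/2,1]$, and on this interval
$$-F'(v)=\pi_m\Big[\frac H{(\pi_mH+v)^2}-\frac L{(\pi_mL+v)^2}\Big]\ge\frac{\pi_m(H-L)}2.$$
The difference $X=V-V'$ is a sum of independent centered variables. It has $\mathbb EX^2=\Omega(M^{-1})$ and $\mathbb EX^4=O(M^{-2})$. By Hölder's inequality,
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}=\Omega(M^{-1/2}).$$
Thus $\mathbb E|e_m|=\Omega(\pi_mM^{-1/2})$. Summing over $m$ proves the claim for $M>M_0$.

For $3\le M\le M_0$, take instead the mixed difference of $e_1$ in $G_2$ and $G_3$. The second derivative of $1/W$ is at least $2$ on $(0,1]$, so this difference is at least $2\pi_1\pi_2\pi_3L(H-L)^2$. Hence
$$\mathbb E|e_1|\ge2\sigma^2L(H-L)^2/(\bar BM_0)^3,$$
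which completes the proof. ∎

### D. Proof of Theorem 4

We analyze Algorithm 3 for any fixed $d$. Let $n=\lceil d\rceil$ and $r_k=\Pr\{D\ge k\}$. Define
$$I_{m,k}(t)=\prod_{i=1}^kG_m(t-i),\qquad h_m(t)=\sum_{k=0}^nr_kI_{m,k}(t),\qquad\phi=\frac1{\mathbb Eh_m},$$
with $I_{m,0}=1$. In particular, $h_m\ge1$.

**Lemma 3.** *Under Algorithm 3, with a constant that may also depend on $d$,*
$$\limsup_{t\to\infty}\mathbb E\max_m\Big|\frac1{\ell_m(t)}-\frac1{\phi h_m(t)}\Big|=O(M^{-1/2}).$$

*Proof.* The case $d=0$ is immediate. Otherwise, let $\Phi(t)$ be the fraction of users that make a new draw for slot $t$. For $t\ge n$,
$$\ell_m(t)=\sum_{k=0}^nr_k\Phi(t-k)I_{m,k}(t).\tag{10}$$
Put $a_k=r_k\mathbb EI_{m,k}$ and $e(t)=\Phi(t)-\phi$. Since $\sum_m\pi_m\ell_m=1=\phi\sum_ka_k$, we obtain
$$\sum_{k=0}^na_ke(t-k)=-\sum_{k=0}^nr_k\Phi(t-k)\sum_m\pi_m\big(I_{m,k}(t)-\mathbb EI_{m,k}\big).\tag{11}$$
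By (6) and $0\le\Phi\le1$, each fixed $L^j$ norm of the right side is $O(M^{-1/2})$.

Let $P(u)=\sum_ka_ku^k$. We have $1=a_0>a_1\ge\dots\ge a_n\ge a_{n+1}:=0$, and
$$(1-u)P(u)=1-\sum_{k=1}^{n+1}(a_{k-1}-a_k)u^k.$$
The coefficients in the last sum are nonnegative and add up to $1$, and the first is positive. The right side therefore vanishes in $|u|\le1$ only at $u=1$, where $P(1)>0$. Thus $P$ has no zero in the closed unit disk, and the coefficients of $1/P$ decay geometrically.

Solving (11) expresses $e(t)$ as the convolution of these coefficients with the right side, plus a decaying initial term. Hence $\limsup_t\|e(t)\|_j=O(M^{-1/2})$. By (10), the same bound holds for $\Delta(t)=\max_m|\ell_m(t)-\phi h_m(t)|$.

On $\{\Delta\le\phi/2\}$, the maximum in the lemma is at most $2\Delta/\phi^2$. For the complementary event we need a lower bound on the loads. Every user makes a draw in one of the slots $t-n,\dots,t$, so $\Phi(t-k)\ge1/(n+1)$ for some $k\le n$. Also $x_m(s+1)\ge\pi_mx_m(s)$ for every $s$, since a user either stays or draws from $\boldsymbol\pi$. It follows that $\ell_m(t)\ge\pi_m^n/(n+1)$, so the maximum is always $O(M^n)$.

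Markov's inequality with $j=2n+2$ gives $\limsup_t\Pr\{\Delta>\phi/2\}=O(M^{-n-1})$. That event therefore contributes $O(1/M)$. ∎

Now take $d=\min\{1,H/L-1\}$. Then $h_m(t)=1+dG_m(t-1)$ and $1/\phi=1+d\gamma$. Since $L\le H/(1+d)$, we have $\omega_m/h_m\le H/(1+d)$ in both channel states. Lemma 3 gives
$$A_{\rm inf}\le\frac{H(1+d\gamma)}{\theta(1+d)}+O(M^{-1/2}).$$
Using $\theta=L+(H-L)\gamma$, the first term equals $1$ if $H\le2L$, and equals $1+(1-\gamma)(H-2L)/(2\theta)$ otherwise. ∎

### E. Proof of Theorem 5

For small $\kappa$ we have $G_m=S_m$ and $\nu=p$. In the proof of (4), implicit constants depend only on $\theta$. Let
$$f=\bar{\mathbb E}\sum_mx_m(t)\big(1-S_m(t-1)\big)$$
be the average fraction of users on channels that were just busy. We show that an informed mutant profits when $f$ is small, and a local mutant profits when $f$ is large.

*The informed mutant.* Take
$$w_m(t)=\frac{1-p}p\big(1-S_m(t-2)\big)S_m(t-1).$$
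Inequality (7) with $\chi=1-S_m(t-1)$ implies
$$\mathbb E[w_m(t+1)x_m(t+1)]\le\mathbb E[(1-S_m(t))x_m(t+1)]+\mathbb E[(1-S_m(t-1))x_m(t)].$$
Hence $\bar{\mathbb E}\sum_mw_mx_m\le2f+1/T$. Here $\mu=(1-\theta)(1-p)(1-q)$, and we may take $\bar w=1/p$. The assumption on $M$ gives $\bar w\bar B/(\mu M)=O(\sqrt\kappa)$. By Lemma 2, the resulting mutant $\boldsymbol y^{\rm inf}$ satisfies
$$f+\frac1{2T}\ge\frac{1-\theta}{2\theta}\cdot\frac{1-O(\sqrt\kappa)}{A_T(\boldsymbol y^{\rm inf})}.\tag{12}$$

*The local mutant.* Divide the slots $1,2,\dots$ into blocks of length $n_1=\lceil\kappa^{-1/2}\rceil$, and let $T$ be a multiple of $n_1$. The mutant draws a channel from $\boldsymbol\pi$ at the start of each block and after each busy observation. Otherwise it stays. Let $\boldsymbol y^{\rm loc}(t)$ be its distribution given the channel histories. By Cauchy–Schwarz,
$$1-f\ge\frac{1-q}{\theta A_T(\boldsymbol y^{\rm loc})}\Big(\bar{\mathbb E}\sum_mS_m(t-1)\sqrt{\pi_my^{\rm loc}_m(t)}\Big)^2.\tag{13}$$

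Fix a block starting at $t_0$. Let $U$ and $V$ be the $\boldsymbol\pi$-weights of the channels that are busy throughout the block and idle throughout the block, respectively. A channel changes state within the block with probability at most $n_1\kappa$. Together with (6), this gives
$$\mathbb E|U-(1-\theta)|+\mathbb E|V-\theta|=O\big(n_1\kappa+\sqrt{\bar B/M}\big)=O(\sqrt\kappa).$$

Given the channel states, the mutant makes a new draw in slot $t_0+i$ with probability at least $U^i$. A channel that is idle throughout the block therefore has $y_m^{\rm loc}(t_0+k)\ge\pi_m\sum_{i=0}^kU^i$. For $1\le k<n_1$, the sum over $m$ in (13) at time $t_0+k$ is thus at least $V\big(\sum_{i=0}^kU^i\big)^{1/2}$.

This expression is nondecreasing in $U$ and $V$. It is Lipschitz on $[0,1-\theta]\times[0,\theta]$, uniformly in $k$. Its expectation is therefore at least
$$\sqrt\theta\,\big(1-(1-\theta)^{k+1}\big)-O(\sqrt\kappa).$$
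Averaging over the block, with the term $k=0$ bounded below by zero, gives $\sqrt\theta-O(\sqrt\kappa)$. Then (13) becomes
$$1-f\ge\frac{1-O(\sqrt\kappa)}{A_T(\boldsymbol y^{\rm loc})}.\tag{14}$$
Adding (12) and (14) and letting $T\to\infty$ proves (4).

*Attaining the frontier.* Fix $d\ge1$ and use the notation of Section VIII-D. As $\kappa\to0$,
$$\frac1\phi=1+\theta\sum_{k=1}^nr_k(1-q)^{k-1}\to1+\theta d.$$
By Lemma 3, when $M\to\infty$ we may replace the payoff of channel $m$ by $\omega_m/(\theta\phi h_m)$, uniformly over mutants.

If $S_m(t-1)=0$, then $\omega_m/h_m=p$. Otherwise $h_m\ge2$, so $\omega_m/h_m\le1/2$. This bounds $A_{\rm inf}$ from above by its value in (5).

If channel $m$ was idle throughout slots $t-n,\dots,t-1$, then $h_m(t)=1+d$. For small $\kappa$, it follows that $\omega_m/h_m\le1/(1+d)$ unless the channel changed state within those slots. We show that a local mutant rarely occupies such a channel.

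Call slot $u$ a *discovery* if the mutant's channel $m$ in that slot has $S_m(s)\ne S_m(s-1)$ for some $s\in(u-n,u]$ later than the mutant's previous visit to $m$, if there was one. Condition on the mutant's observations before $u$ and on its choice for $u$. The transitions of that channel after the previous visit still follow the original Markov kernel. Each changes the state with probability at most $\kappa$, so a discovery has probability at most $n\kappa$.

Suppose the channel occupied at time $t$ changed state within slots $t-n,\dots,t-1$. The mutant's first visit at or after that change is a discovery, and it lies in $(t-n,t]$. This event has probability at most $n^2\kappa$. Since $\omega_m/h_m\le1$ always,
$$\limsup_{M\to\infty}A_{\rm loc}\le\frac1{\theta\phi}\Big(\frac1{1+d}+n^2\kappa\Big).$$
Letting $\kappa\to0$ bounds $A_{\rm loc}$ from above by its value in (5).

Finally, the two values in (5) make the left side of (4) equal to
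$$\frac{\theta(1+d)}{1+\theta d}+\frac{1-\theta}{1+\theta d}=1.$$
Inequality (4) therefore forces both upper bounds to be attained in the limit. ∎
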